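# Lévy Areas and Two-Stream Averaging in Overparameterized Latent Convex Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

The SHADE estimator averages two runs of preconditioned hidden gradient descent on a correlated data stream. Its theory assumes an injective representation map. We determine what happens when the map has redundant parameters. Each run converges to a random minimizer, and its fluctuations along the set of minimizers are governed by the signed area swept out by the latent trajectory. For learning rates of order 1/t the limit law is a non-Gaussian Lévy area, shifted by a term that detects the direction of time in the data. For slower learning rates the area is asymptotically Gaussian and keeps the two runs apart. For analytic maps satisfying a bracket condition, SHADE is then consistent with probability one if the minimizers form an affine space, and with probability zero otherwise. Finally, we show that splitting the runs later restores asymptotic normality, and we find the sharp splitting time.

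## 1. Introduction

Many learning objectives are convex functions of a nonlinear representation of the parameters. Sakos et al. [18] exploit this structure through preconditioned hidden gradient descent (PHGD), and prove convergence rates in the latent space. Chauhan, Vlatakis-Gkaragkounis and Jordan [2] combine PHGD with Polyak–Ruppert averaging [16] and the alternating data blocks of Liu, Chen and Shang [15]. Their estimator, SHADE, averages two runs in the parameter space. They study its consistency and asymptotic normality under φ-mixing data.

The representation map in [2] is injective. PHGD itself needs no such restriction, and neural networks typically have many parameter vectors with the same representation. This suggests the question:

*When the representation has redundant parameters, where do the two runs of SHADE go, and when can they safely be averaged?*

The closest limit theorem we know is due to Dereich and Kassing [3]. For averaged stochastic gradient descent near a manifold of minimizers, with martingale noise and learning-rate exponent above 3/4, they find the law of the error normal to the manifold. They bound the tangential motion but do not identify its law. Li, Wang and Arora [13], building on Katzenberger [8], and Shalova et al. [19] derive slow tangential dynamics for small constant steps and independent noise. In our setting the corresponding leading motion is a drift common to both runs. It cancels in their difference, so we need the fluctuations below it.

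**Our Results & Techniques.** Theorem 2 shows that each run converges. Theorem 3 gives its tangential drift and fluctuation law under φ-mixing data, with fixed or growing batches. Theorem 4 is a zero–one law for the consistency of SHADE. Theorem 5 expands the error of SHADE with a delayed split and gives sharp conditions for asymptotic normality.

Several ingredients are borrowed. In robotics, pseudoinverse control is known to depend on the path, with Lie brackets as the obstruction [10, 20]. Brackets play a similar role for reparametrized gradient flows [14]. The link between brackets and Lévy's area [12] is classical for diffusions [6], and area corrections for dependent sequences appear in [9]. We handle dependence by Gordin's decomposition [7]. The idea of excluding atoms through a conditional central limit theorem comes from urn models [1].

## 2. Problem setup and preliminaries

We minimize a population risk $\ell(\theta)=\mathbb E[L(\theta;\omega)]$ over $\theta\in\mathbb R^q$.

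**Definition 1 (Overparameterized Latent Convex Function)** *The risk has the form $\ell=f\circ\chi$, where $q\ge d$ and:*

1. *$\chi:\mathbb R^q\to\mathbb R^d$ is smooth, each of its derivatives of positive order is bounded, and its Jacobian satisfies $JJ^T\succeq\sigma_{\min}^2I$ with $\sigma_{\min}>0$.*
2. *$f:\mathbb R^d\to\mathbb R$ is $C^3$ and $\mu$-strongly convex, with bounded Hessian.*

Let $x^*$ minimize $f$ and put $G=\nabla^2f(x^*)$. The minimizers of $\ell$ form the manifold $\mathcal M=\chi^{-1}(x^*)$.

**Assumptions (Loss Function)** *We have $L(\theta;\omega)=f(\chi(\theta);\omega)$. The noise $\eta(x;\omega)=\nabla f(x;\omega)-\nabla f(x)$ has mean zero, is uniformly bounded, and is Lipschitz in $x$ uniformly in $\omega$.*

**Notation:** Let $A=J^+$, with columns $A_1,\dots,A_d$, and let $Q=I-AJ$ be the projection onto $\ker J$. For a $d\times d$ matrix $M$ put $\operatorname{Skew}M=(M-M^T)/2$ and

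$$\mathcal H_\theta[M]=Q(\theta)\sum_{i,j}M_{ij}\,DA_j(\theta)[A_i(\theta)].$$

The derivative of $\chi$ along each $A_i$ is constant. Hence the Lie brackets $R_{ij}=[A_i,A_j]$ lie in $\ker J$, and $R_{ij}=\mathcal H[e_ie_j^T-e_je_i^T]$. Write $\mathcal V_\theta$ for their span at $\theta$. Call $\theta\in\mathcal M$ a *Hörmander point* if the $R_{ij}$ and their iterated brackets span $T_\theta\mathcal M$.

Let $E(\theta,u)$ be the time-one flow of the vector field $A(\cdot)u$ from $\theta$. Since $\chi(E(\theta,u))=\chi(\theta)+u$, the map

$$\pi(\theta)=E(\theta,x^*-\chi(\theta))$$

is a smooth retraction of $\mathbb R^q$ onto $\mathcal M$.

## 3. Estimation in overparameterized objectives

We consider one stream ($K=1$) or two streams $a,b$ ($K=2$). Round $t$ reads the next $K$ blocks of $B_t$ observations, one block $\Omega_t^k$ per stream. The PHGD preconditioner is $(J^TJ)^+$, and $(J^TJ)^+J^T=A$. Starting from a common deterministic point, the streams therefore follow

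$$\theta_t^k=\theta_{t-1}^k-\frac{\gamma_t}{B_t}A(\theta_{t-1}^k)\sum_{i\in\Omega_t^k}\nabla f(\chi(\theta_{t-1}^k);\omega_i).\tag{PHGD}$$

We also allow a *splitting time* $\tau\ge0$. In rounds $t\le\tau$, stream $b$ uses the block of stream $a$, so the two coincide. The estimator is

$$\hat\theta_T=\frac1{2(T-\tau)}\sum_{t=\tau+1}^T(\theta_t^a+\theta_t^b).\tag{SHADE}$$

The estimator of [2] is the case $\tau=0$. In Theorems 2–4, $\tau$ is fixed.

## 4. Main results

**4.1 Correlated Data Streams** The observations are strictly stationary and take values in a standard Borel space. Let $\phi(k)$ be the supremum of $|\mathbb P(F'\mid F)-\mathbb P(F')|$ over past events $F$ of positive probability and events $F'$ at least $k$ steps later.

**Descent Parameters** *We assume the following throughout.*

- *The mixing coefficients satisfy $\sum_k k\phi(k)<\infty$.*
- *The batch size is $B_t=\lceil c't^\alpha\rceil$, with $c'>0$ and $\alpha\in[0,1)$.*
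- *The learning rate is $\gamma_t=c(\gamma_0+t)^{-\rho}$, with $c>0$ and $\rho\in(1/2,1]$. If $\rho=1$, then $2c\mu>1+\alpha$.*
- *The offset $\gamma_0$ is large enough, depending on the problem and the initial point.*

Put $\xi_t^k(x)=B_t^{-1/2}\sum_{i\in\Omega_t^k}\eta(x;\omega_i)$, and let $\boldsymbol\xi_t\in\mathbb R^{Kd}$ stack the vectors $\xi_t^k(x^*)$. Define

$$\boldsymbol\Lambda=\lim_t\mathbb E\boldsymbol\xi_t\boldsymbol\xi_t^T,\qquad \boldsymbol\Gamma=\lim_t\sum_{j>t}\mathbb E\boldsymbol\xi_t\boldsymbol\xi_j^T,\qquad \boldsymbol\Sigma=\boldsymbol\Lambda+\boldsymbol\Gamma+\boldsymbol\Gamma^T.$$

Their diagonal $d\times d$ blocks do not depend on the stream, and we denote them by $\Lambda,\Gamma,\Sigma$. Let $V$ be the long-run covariance of $\eta(x^*;\omega_i)$. If $\alpha>0$, then $\boldsymbol\Gamma=0$ and $\boldsymbol\Sigma=I_K\otimes V$.

With $\mathcal L(M)=GM+MG$, define

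$$\mathcal G(M)=\operatorname{Skew}(\mathcal L^{-1}(M)G),\qquad \mathcal T(M)=\mathcal G(M+M^T)-\operatorname{Skew}M,$$

$$\Xi=\operatorname{Skew}\Gamma-\mathcal G(\Sigma)-\tfrac12\Lambda.$$

The scales $\delta_T$ of the drift and $a_T$ of the fluctuations are given by

$$\delta_T=\sum_{t>T}\frac{\gamma_t^2}{B_t}\asymp T^{1-2\rho-\alpha},\qquad a_T^2=\sum_{t>T}\frac{\gamma_t^3}{B_t^2}\asymp T^{1-3\rho-2\alpha}.$$

**4.2 Asymptotic Behavior** Each stream on its own is consistent in the latent space. We omit the stream index when discussing a single stream.

**Theorem 2 (Convergence)** *Almost surely $\theta_t\to\theta_\infty\in\mathcal M$. For every finite $p$,*

$$\|\chi(\theta_t)-x^*\|_p=O\big(\sqrt{\gamma_t/B_t}\big),\qquad \|\pi(\theta_t)-\theta_\infty\|_p=O(\delta_t).$$

The fluctuation laws involve two limit objects. For $\rho=1$, let $W$ be a Brownian motion with covariance $\Sigma$, and put

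$$U_s=-c\int_0^s(r/s)^{cG}r^{-1-\alpha/2}\,dW_r,\qquad \mathsf{Area}=\operatorname{Skew}\int_1^\infty U_s\,dU_s^T.$$

For $\rho<1$, let $\mathbf S$ solve $(I_K\otimes G)\mathbf S+\mathbf S(I_K\otimes G)=\boldsymbol\Sigma$. Let $\mathbf N$ be the centered Gaussian matrix with $\mathbb E\,\mathbf N_{ij}\mathbf N_{i'j'}=\mathbf S_{ii'}\boldsymbol\Sigma_{jj'}$. Put $\mathsf A^k=\mathcal T(\mathbf N^{kk})$, where $\mathbf N^{kk}$ is the $k$-th diagonal block. Both $W$ and $\mathbf N$ are independent of the data.

**Theorem 3 (Area Law)** *The following convergences hold jointly with the limit points of the streams.*

*(a) If $\rho=1$, then*

$$\Big(\sqrt{TB_T}\,(\chi(\theta_T)-x^*),\ TB_T\,Q(\theta_\infty)(\theta_T-\theta_\infty)\Big)\xrightarrow{d}\Big(U_1,\ \mathcal H_{\theta_\infty}\Big[\tfrac12U_1U_1^T-\mathsf{Area}+\tfrac{c^2}{1+\alpha}\big(\tfrac12\Lambda-\operatorname{Skew}\Gamma\big)\Big]\Big).$$

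*If $\Sigma\succ0$, the second component is non-Gaussian, conditionally on $\theta_\infty$, whenever $\mathcal H_{\theta_\infty}\ne0$.*

*(b) If $\rho<1$, there are deterministic maps $\Phi_T$, common to both streams, with $\Phi_T(y)=y+\delta_T(\mathcal H_y[\Xi]+o(1))$ uniformly in $y$, such that, jointly in $k$,*

$$a_T^{-1}\big(\theta_\infty^k-\Phi_T(\pi(\theta_T^k))\big)\xrightarrow{d}\mathcal H_{\theta_\infty^k}[\mathsf A^k].$$

The latent limit law depends on the autocovariances only through $\Sigma$, which is unchanged by time reversal. The tangential law also involves $\operatorname{Skew}\Gamma$, which changes sign.

We now turn to SHADE. By Theorem 2 it converges to $\hat\theta_\infty=(\theta_\infty^a+\theta_\infty^b)/2$.

**Theorem 4 (Zero–One Law for Consistency)** *Let $K=2$, $\rho<1$ and $\boldsymbol\Sigma\succ0$.*

*(a) Almost surely on the event $\{\mathcal V_{\theta_\infty^a}\ne0\}$, we have $\theta_\infty^a\ne\theta_\infty^b$.*

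*(b) If $\mathcal M$ is affine, then $\chi(\hat\theta_\infty)=x^*$ almost surely. If $\mathcal M$ is not affine and $\chi$ is real analytic, then $\chi(\hat\theta_\infty)\ne x^*$ almost surely on the event that both limits are Hörmander points.*

Thus, for an analytic map whose minimizers are all Hörmander points, consistency has probability one or zero according to whether $\mathcal M$ is affine. The noise need not have a density.

A later split brings the two limits closer together. To say how late is enough, let

$$\epsilon_T=\frac1T\Big(\sum_{t\le T}B_t^{-1}\Big)^{1/2},\qquad \kappa=\frac{1+\alpha}{2(3\rho+2\alpha-1)}<1.$$

Here $\epsilon_T$ is the normalization used in [2]. Let $\varsigma_T^2$ be the empirical variance of the numbers $(\delta_t)_{\tau<t\le T}$.

**Theorem 5 (SHADE with a Delayed Split)** *Let $K=2$, $\rho<1$, $\tau=\tau(T)\to\infty$ and $\tau/T\to0$. Evaluate $\nabla^2\chi$ and $\mathcal H$ at $\theta_\infty^a$, and put $b=\mathcal H[\Xi]$ and $Y_T=(\theta_\infty^a-\theta_\infty^b)/a_\tau$. Then*

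$$\chi(\hat\theta_T)-x^*=\epsilon_TZ_T-\frac{a_\tau^2}8\nabla^2\chi[Y_T,Y_T]-\frac{\varsigma_T^2}2\nabla^2\chi[b,b]+o_P(\epsilon_T+a_\tau^2+\varsigma_T^2).\tag{1}$$

*Jointly with $\theta_\infty^a$, we have $(Z_T,Y_T)\xrightarrow{d}(Z,\mathcal H[\mathsf A^a-\mathsf A^b])$, where $Z\sim\mathcal N(0,\frac12G^{-1}VG^{-1})$ is independent of $(\theta_\infty^a,\mathbf N)$. In particular,*

$$\epsilon_T^{-1}(\chi(\hat\theta_T)-x^*)\xrightarrow{d}Z\tag{2}$$

*provided that*

$$\text{(i)}\ \ \tau/T^\kappa\to\infty\qquad\text{and}\qquad\text{(ii)}\ \ 8\rho+3\alpha>5.$$

*Both conditions are sharp:*

- *Given (ii), condition (i) is necessary for (2) if $\boldsymbol\Sigma\succ0$ and, for every $\theta\in\mathcal M$, some $y\in\mathcal V_\theta$ has $\nabla^2\chi(\theta)[y,y]\ne0$.*
- *Given (i), condition (ii) is necessary for (2) if $\nabla^2\chi[b,b]\ne0$ with positive probability.*

For fixed batches, (ii) reads $\rho>5/8$. This is weaker than the condition $\rho>3/4$ of [3], whose model also allows noise tangent to $\mathcal M$.

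Frankle et al. [5] observed that two training runs can be interpolated with little increase in loss if they split late enough. For PHGD, the limit law of $Y_T$ quantifies this. Under the nondegeneracy conditions of the first bullet, Taylor's formula shows that the excess risk at the midpoint of the two limits has exact order $a_\tau^4\asymp\tau^{2-6\rho-4\alpha}$ in probability.

## 5. Examples

**A Helix of Minimizers:** Let $e(z)=(\cos z,\sin z)$, let the observations be bounded, and take

$$\chi(\theta)=(\theta_1,\theta_2)+e(\theta_3),\qquad f(x;\omega)=\tfrac12|x-\omega|^2.$$

Then $\mathcal M$ is a helix with tangent $\mathbf t=(-e',1)$, and $Av=\big(v-\frac12(e'\cdot v)e',\ \frac12e'\cdot v\big)$. Differentiating $\mathbf t\cdot Av=0$ gives

$$\mathcal H[M]=\tfrac14(e'^TMe'')\,\mathbf t,\qquad R_{12}=\tfrac14\mathbf t.$$

Every minimizer is a Hörmander point, and $\nabla^2\chi[\mathbf t,\mathbf t]=e''\ne0$. If $\rho<1$ and $\boldsymbol\Sigma\succ0$, SHADE with a fixed split is therefore almost surely inconsistent. For the tuning $\rho=0.66$, $\alpha=0.3$ used in [2], the delayed estimator satisfies (2) exactly when $\tau/T^\kappa\to\infty$, where $\kappa=65/158\approx0.41$.

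**An Explicit Non-Gaussian Law:** In the same model take independent data with identity covariance, $B_t=1$ and $\rho=c=1$. Then $U_s=-W_s/s=X_{1/s}$, where $X$ is a Brownian motion by time inversion. Reversing a path changes the sign of its area, and $\mathcal H[I]=0$. In the basis $(e',e'')$, Theorem 3(a) becomes

$$TQ(\theta_\infty)(\theta_T-\theta_\infty)\xrightarrow{d}\frac{\mathbf t}4\int_0^1X^1\,dX^2.$$

The integral has characteristic function $(\cosh\lambda)^{-1/2}$.

**The Direction of Time:** Now take dependent data with identity marginal covariance, $B_t=1$ and $\rho=5/8$, and assume (i). Then $b=\frac18(\Gamma_{12}-\Gamma_{21})\mathbf t$ and $\varsigma_T^2\asymp\epsilon_T$. By (1), the limit (2) holds if and only if $\Gamma_{12}=\Gamma_{21}$. It thus holds for every time-reversible stream. It fails for $\omega_i=\big(\beta_i,(\beta_{i-2}+\beta_i')/\sqrt2\big)$, where the $\beta_i,\beta_i'$ are independent fair signs.

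## 6. Conclusion

With redundant parameters, the limit of PHGD records the area swept out by its latent path. This area determines the tangential limit law, the disagreement between the two runs of SHADE, and the time at which they may be split. Our assumptions of bounded noise and a smooth representation are restrictive, and we have not tried to weaken them. Theorem 4 leaves open the degenerate case in which the brackets vanish, which includes $d=1$.

## Appendix A. Background

### A.1. Notation

For one stream write $x_t=\chi(\theta_t)$, $u_t=x_t-x^*$ and $\pi_t=\pi(\theta_t)$. Put

$$w_t=\gamma_t/\sqrt{B_t},\qquad s_t=\sqrt{\gamma_t/B_t},\qquad v_t=-\gamma_t\nabla f(x_{t-1})-w_t\xi_t(x_{t-1}).$$

Then $\theta_t=\theta_{t-1}+A(\theta_{t-1})v_t$, and $JA=I$ gives

$$u_t=u_{t-1}+v_t+O(|v_t|^2).\tag{A.1}$$

Both $w_t$ and $s_t$ decrease. Taking $\gamma_1\le1$, we have

$$s_t^2\le w_t\le\gamma_t,\qquad \gamma_ts_t\le w_t=\sqrt{\gamma_t}\,s_t,\qquad a_n\asymp\sqrt n\,w_ns_n.$$

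Moreover $s_n^2\lesssim a_n\lesssim\delta_n$. When $\rho<1$, we have $s_n^2=o(a_n)$ and $a_n=o(\delta_n)$.

Let $\mathcal F_t$ be generated by all data through round $t$, and let $\mathbb E_t$ denote conditioning on it. We write $X_t=O_*(c_t)$ if $\|X_t\|_p\le C_pc_t$ for every finite $p$, and define $o_*$ likewise. No constant depends on $\tau$. A noise term written without an argument is evaluated at $x^*$.

### A.2. Geometry of one step

**Lemma A.1** *Let $u=\chi(\theta)-x^*$ and $v$ range over bounded sets. Then*

$$\pi(\theta+A(\theta)v)-\pi(\theta)=\mathcal H_{\pi(\theta)}\big[\operatorname{Skew}(uv^T)-\tfrac12vv^T\big]+F(\theta)v+O\big(|v|^2(|u|+|v|)\big),$$

*where $F$ is smooth, $|F|\le C|u|^2$ and $|DF|\le C|u|$.*

**Proof** The derivatives of $A$ are bounded. For bounded $u$, so are those of $E$ and $\pi$. Put $y=\pi(\theta)$, so that $\theta=E(y,u)$. Evaluate $A$ and $\mathsf B(u,v)=DA[Au]v$ at $y$, and let $O_j$ stand for $O((|u|+|v|)^j)$. The new point is

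$$\theta'=y+A(u+v)+\tfrac12\mathsf B(u,u)+\mathsf B(u,v)+O_3,$$

and its latent error is $u'=u+v+O_2$. Expanding $E(\theta',-u')$ gives $\pi(\theta')=\theta'-Au'-\frac12\mathsf B(u',u')+O_3$. Hence

$$\pi(\theta')-y=A(u+v-u')+\tfrac12\big(\mathsf B(u,v)-\mathsf B(v,u)-\mathsf B(v,v)\big)+O_3.$$

This is an $O_2$ difference of two points of $\mathcal M$, so applying $Q(y)$ changes it by $O_4$. Since $QA=0$, the quadratic term is as claimed.

The remainder is smooth, is $O_3$, and vanishes at $v=0$. Let $F$ be its $v$-derivative at $v=0$. Then $F=O(|u|^2)$, and the rest of the remainder is $O(|v|^2(|u|+|v|))$. Finally, $DF$ vanishes on $\mathcal M$ and $D^2F$ is bounded, so $|DF|\le C|u|$. ■

### A.3. Mixing inequalities

**Lemma A.2** *Almost surely, for all $x,x'$ and $p\ge2$:*

*(i) $\sum_{j>t}|\mathbb E_t\xi_j(x)|\le C$ and $\mathbb E_{t-1}|\xi_t(x)|^p\le C_p$.*

*(ii) The bounds in (i) also hold with $\xi_j(x)$ replaced by $(\xi_j(x)-\xi_j(x'))/|x-x'|$.*

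*(iii) $\sum_{i,j>t}|\mathbb E_t\boldsymbol\xi_i\boldsymbol\xi_j^T-\mathbb E\boldsymbol\xi_i\boldsymbol\xi_j^T|\le C$.*

*Moreover, the limits in Section 4.1 exist and have the stated properties.*

**Proof** Given the past, the law of the observations at least $k$ steps ahead is almost surely within $\phi(k)$ of its unconditional law in total variation. Summing over $k$ gives the first bound in (i).

Write $\eta_i=\eta(x;\omega_i)$ and $h_i=\sum_{j>i}\mathbb E[\eta_j\mid\omega_1,\dots,\omega_i]$. The $h_i$ are bounded, and $\eta_i+h_i-h_{i-1}$ are bounded martingale differences. Azuma's inequality gives the second bound in (i). The same argument applied to difference quotients gives (ii).

For (iii), take observations $k$ and $k+l$ steps ahead. Their conditional and unconditional product moments differ by at most $C\phi(k)$. Each is also at most $C\phi(l)$, with $\phi(0)=1$. The sum of $\min\{\phi(k),\phi(l)\}$ over $k,l$ is finite.

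If $\alpha=0$, the sequence $\boldsymbol\xi_t$ is stationary with summable covariances. If $\alpha>0$, the covariance of each normalized block tends to $V$. Its covariances with all later blocks sum in norm to at most $CB_t^{-1}\sum_kk\phi(k)\to0$. ■

Following [7], define $\nu_t(x)=\sum_{j>t}w_j\mathbb E_t\xi_j(x)$, and define $\zeta_t(x)$ by

$$w_t\xi_t(x)=\zeta_t(x)+\nu_{t-1}(x)-\nu_t(x).\tag{A.2}$$

Then $\mathbb E_{t-1}\zeta_t(x)=0$. The supremum norm and the Lipschitz constant of $\nu_t$ are at most $Cw_t$. The conditional $L^p$ norms of $\zeta_t(x)$ and of its difference quotients are at most $C_pw_t$.

### A.4. Martingale tools

We use three standard facts.

**(M1)** If $p\ge2$ and $\mathbb E[Y\mid X]=0$, then $\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$. Indeed, $r\mapsto\|X+rY\|_p^2$ has zero derivative at $0$ and second derivative at most $2(p-1)\|Y\|_p^2$. Iterating this bounds martingale sums.

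**(M2)** Suppose a martingale difference array satisfies $\sum_t\mathbb E|X_{n,t}|^4\to0$, and $\sum_tX_{n,t}X_{n,t}^T$ converges in probability to a constant matrix. Then its sum converges to the centered normal law with that covariance. If the partial sums of squares converge to a continuous deterministic function of time, the partial sums converge to the corresponding continuous Gaussian martingale [4, Theorem 7.1.4]. Infinite sums that converge in $L^2$ are covered by truncation.

**(M3)** Suppose that adapted pairs $(X^n,Y^n)$ converge jointly in Skorokhod space to $(X,Y)$, and that the $Y^n$ are martingales with locally uniformly bounded second moments. Then $\int X^n_-\,dY^n$ converges jointly with them to $\int X_-\,dY$ [11, Theorem 2.2].

## Appendix B. Proof of convergence

This appendix proves Theorem 2 and the expansion behind the other theorems. There are three steps.

1. Lemma B.1 bounds and linearizes the latent error.
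2. Lemma B.2 separates the quadratic terms of Lemma A.1 into drift and noise.
3. Proposition B.3 sums these terms along the trajectory.

### B.1. Latent bounds

**Lemma B.1** *The $u_t$ stay in a deterministic bounded set, $u_t=O_*(s_t)$, and $v_t=-w_t\xi_t+O_*(\gamma_ts_t)$. The corrected error $\tilde u_t=u_t-\nu_t(x_t)$ satisfies*

$$\tilde u_t=(I-\gamma_tG)\tilde u_{t-1}-\zeta_t+r_t+O_*(\gamma_tw_t),\tag{B.1}$$

*where $r_t=O_*(w_ts_t)$ is a martingale difference.*

**Proof** For small $\gamma$, strong convexity gives $|u-\gamma\nabla f(x^*+u)|\le(1-\mu\gamma)|u|$. Let $R=1+|u_0|+2\sup|\eta|/\mu$. If $|u_{t-1}|\le R$, then (A.1) gives

$$|u_t|\le R-\mu\gamma_tR/2+C_R\gamma_t^2\le R$$

for large $\gamma_0$. This proves boundedness.

By (A.1) and (A.2),

$$\tilde u_t=\tilde u_{t-1}-\gamma_t\nabla f(x^*+\tilde u_{t-1})-\zeta_t(x_{t-1})+e_t,\qquad |e_t|\le C(\gamma_tw_t+|v_t|^2+w_t|v_t|).$$

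Boundedness of $u_{t-1}$ and Lemma A.2 give $\|e_t\|_p\le C\gamma_t^2\|\tilde u_{t-1}\|_p+C\gamma_tw_t$. By (M1),

$$\|\tilde u_t\|_p^2\le(1-2\mu\gamma_t+C\gamma_t^2)\|\tilde u_{t-1}\|_p^2+Cw_t^2.$$

For large $t$, the quantity $2\mu\gamma_t-(\rho+\alpha)/t$ is at least a positive multiple of $\gamma_t$. Induction therefore gives $\|\tilde u_t\|_p^2=O(t^{-\rho-\alpha})=O(s_t^2)$. The claims about $u_t$ and $v_t$ follow. For (B.1), linearize $\nabla f$ and set $r_t=\zeta_t(x^*)-\zeta_t(x_{t-1})$. ■

### B.2. Quadratic increments

From now on $t>\tau$. Call a sequence *negligible* if it is a sum of three adapted sequences of the following forms:

- a martingale difference of size $O_*(w_t^2)$;
- a term of size $O_*(\gamma_tw_ts_t)$;
- a difference $z_t-z_{t-1}$ with $z_t=O_*(w_ts_t)$.

Write $\simeq$ for equality up to a negligible sequence. A negligible series converges almost surely. By (M1), its sums over $n<t\le n'$ are, uniformly in $n'$,

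$$O_*\big(a_n(\sqrt{\gamma_n}+\sqrt n\,\gamma_n+n^{-1/2})\big)=o_*(a_n).\tag{B.2}$$

Multiplication by a bounded Lipschitz function of $\theta_{t-1}$ preserves negligibility. For the third form, this follows from summation by parts and $\theta_t-\theta_{t-1}=O_*(w_t)$.

**Lemma B.2** *Put $\Lambda_t=w_t^2\mathbb E\xi_t\xi_t^T$, $\Gamma_t=\sum_{j>t}w_tw_j\mathbb E\xi_t\xi_j^T$ and $\Sigma_t=\Lambda_t+\Gamma_t+\Gamma_t^T$. Writing $u=u_{t-1}$, we have*

$$F(\theta_{t-1})v_t\simeq0,\qquad v_tv_t^T\simeq\Lambda_t,\qquad uv_t^T\simeq-\gamma_tuu^TG-u\zeta_t^T+\Gamma_t,\tag{B.3}$$

$$\gamma_t\mathcal L(uu^T)\simeq uu^T-u_tu_t^T-u\zeta_t^T-\zeta_tu^T+\Sigma_t.\tag{B.4}$$

*Relation (B.4) also holds for the stacked vectors, with $I_K\otimes G$ in place of $G$.*

**Proof** *Step 1: higher-order noise terms.* Apply (A.2) to

$$F(\theta_{t-1})w_t\xi_t(x_{t-1})\qquad\text{and}\qquad w_tu(\xi_t(x_{t-1})-\xi_t)^T.$$

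Each becomes a martingale difference of size $O_*(w_ts_t^2)$ plus $g_{t-1}(\theta_{t-1})-g_t(\theta_{t-1})$. Here $g_t(\theta)$ is, respectively,

$$F(\theta)\nu_t(\chi(\theta))\qquad\text{or}\qquad(\chi(\theta)-x^*)\big(\nu_t(\chi(\theta))-\nu_t(x^*)\big)^T.$$

In both cases $g_t(\theta_t)=O_*(w_ts_t^2)$ and $g_t(\theta_t)-g_t(\theta_{t-1})=O_*(w_t^2s_t)$. Both sequences are thus negligible. Since $\gamma_tF(\theta_{t-1})\nabla f(x_{t-1})=O_*(\gamma_ts_t^3)$, the first relation in (B.3) follows.

*Step 2: products of noise terms.* Let $X_t$ be either $w_t^2\xi_t\xi_t^T-\Lambda_t$ or $w_t\xi_t\nu_t^T-\Gamma_t$. By Lemma A.2(iii), $z_t=\sum_{i>t}\mathbb E_tX_i$ is bounded by $Cw_t^2$. The sequence $X_t+z_t-z_{t-1}$ is a martingale difference of size $O_*(w_t^2)$, so $X_t\simeq0$. Together with Lemma B.1, this gives the second relation.

*Step 3: the mixed term.* By (A.2),

$$w_tu\xi_t^T=u\zeta_t^T+(u_{t-1}\nu_{t-1}^T-u_t\nu_t^T)+(u_t-u_{t-1})\nu_t^T.$$

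The middle term is negligible. The last is $-w_t\xi_t\nu_t^T+O_*(\gamma_tw_ts_t)\simeq-\Gamma_t$. Using Step 1 and $\nabla f(x_{t-1})=Gu+O(|u|^2)$, we obtain the third relation.

Finally, (A.1) gives $u_tu_t^T-uu^T=uv_t^T+v_tu^T+v_tv_t^T+O_*(w_t^2s_t)$, which proves (B.4). The estimates used for (B.4) apply unchanged to stacked vectors. ■

### B.3. The area expansion

Put $N_n=\sum_{t>n}u_{t-1}\zeta_t^T$. By (M1), $N_n=O_*(a_n)$.

**Proposition B.3** *Theorem 2 holds. For every $\rho\in(1/2,1]$ there are deterministic maps $\Phi_n$, common to both streams, with $\Phi_n(y)=y+\delta_n(\mathcal H_y[\Xi]+o(1))$ uniformly in $y$, such that, uniformly in $\tau\le n$,*

$$\theta_\infty=\Phi_n(\pi_n)+\mathcal H_{\pi_n}\big[\mathcal T(N_n)-\mathcal G(u_nu_n^T)\big]+o_*(a_n).\tag{B.5}$$

**Proof** Put $\Xi_t=\operatorname{Skew}\Gamma_t-\mathcal G(\Sigma_t)-\frac12\Lambda_t$, so that $\Xi_t/w_t^2\to\Xi$. Use (B.4) to eliminate $\gamma_tuu^T$ from (B.3). This gives

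$$\operatorname{Skew}(u_{t-1}v_t^T)-\tfrac12v_tv_t^T\simeq\Xi_t+\mathcal T(u_{t-1}\zeta_t^T)+\mathcal G(u_tu_t^T-u_{t-1}u_{t-1}^T).$$

Insert this into Lemma A.1, and put $z_t=\mathcal H_{\pi_t}[\mathcal G(u_tu_t^T)]$. Since $\pi_t-\pi_{t-1}=O_*(w_ts_t)$, summation by parts yields

$$\pi_t-\pi_{t-1}\simeq\mathcal H_{\pi_{t-1}}\big[\Xi_t+\mathcal T(u_{t-1}\zeta_t^T)\big]+z_t-z_{t-1}.\tag{B.6}$$

The drift is absolutely summable, and the martingale is bounded in $L^2$. Also $u_t\to0$ almost surely, by Lemma B.1 and Borel–Cantelli. Hence $\pi_t$ and $\theta_t$ converge to the same point of $\mathcal M$, and $\sup_{t\ge n}\|\pi_t-\pi_n\|_p\le C\delta_n$. This proves Theorem 2.

We next show that the drifts of the two streams nearly agree:

$$\sum_{t>n}|\Xi_t^a-\Xi_t^b|=O(w_n^2\log n)=o(a_n).\tag{B.7}$$

By stationarity $\Lambda_t^a=\Lambda_t^b$, and for $\alpha=0$ also $\Gamma_t^a=\Gamma_t^b$. For $\alpha>0$, let $t+l(t)$ be the first round with a batch larger than $B_t$. The terms $j<t+l(t)$ in $\Gamma_t^a$ and $\Gamma_t^b$ agree. The remaining blocks are at least $l(t)B_t$ observations away from block $t$, so

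$$|\Gamma_t^a-\Gamma_t^b|\le Cw_t^2\sum_{i\ge l(t)B_t}\phi(i)\le\frac{Cw_t^2}{l(t)B_t}.$$

A range $[m,2m)$ meets $O(B_m)$ intervals of constant batch size, and on each of them $\sum1/l(t)=O(\log m)$. Summing over dyadic ranges proves (B.7).

Define $\Phi_n(y)$ as the limit of the recursion $y_n=y$, $y_t=y_{t-1}+\mathcal H_{y_{t-1}}[\Xi_t^a]$. It has the stated expansion because $\mathcal H$ is bounded and Lipschitz.

Start this recursion from $y=\pi_n$ and put $D_n=\sup_{t\ge n}\|\pi_t-y_t\|_p<\infty$. By (B.2), (B.6) and (B.7), we have $D_n\le C\delta_nD_n+Ca_n$, so $D_n=O(a_n)$. The accumulated drifts of $\pi_t$ and $y_t$ therefore differ by $o_*(a_n)$. Replacing $\mathcal H_{\pi_{t-1}}$ by $\mathcal H_{\pi_n}$ in the martingale sum costs $O_*(\delta_na_n)$. Summing (B.6) now gives (B.5). ■

## Appendix C. Proof of the area law

By (B.5), it remains to find the joint law of $u_n$ and $N_n$. We first identify quadratic variations and then treat the two learning-rate regimes.

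### C.1. Quadratic variations

Let $\hat{\boldsymbol\zeta}_t$ stack the vectors $\zeta_t^k/w_t$.

**Lemma C.1** *Let $g_{n,t}$ be $\mathcal F_{t-1}$-measurable scalars that vanish for $t\le0$. Suppose that $\sum_t\|g_{n,t}\|_4\le C$ and $\sum_t\|g_{n,t}-g_{n,t-1}\|_4\to0$. Then $\sum_tg_{n,t}(\hat{\boldsymbol\zeta}_t\hat{\boldsymbol\zeta}_t^T-\boldsymbol\Sigma)\to0$ in $L^1$.*

**Proof** Put $X_t=\hat{\boldsymbol\zeta}_t\hat{\boldsymbol\zeta}_t^T-\boldsymbol\Sigma$ and $\bar X_t=l^{-1}\sum_{j=0}^{l-1}X_{t+j}$, with $l$ fixed.

By (A.2), the sum of $l$ consecutive $\boldsymbol\zeta_j$ differs from the sum of the $w_j\boldsymbol\xi_j$ by at most $Cw_t$. By Lemma A.2(iii) and $w_{t+j}/w_t\to1$, the latter sum has conditional second moment $w_t^2(l\boldsymbol\Sigma+O(1))$ for large $t$. Orthogonality of martingale differences then gives

$$\limsup_t\|\mathbb E_{t-1}\bar X_t\|_\infty\le Cl^{-1/2}.$$

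Replacing $X_t$ by $\bar X_t$ changes the weighted sum by at most $Cl\sum_t\|g_{n,t}-g_{n,t-1}\|_4=o(1)$ in $L^1$. The hypotheses also imply $\sup_t\|g_{n,t}\|_4\to0$. The terms $g_{n,t}(\bar X_t-\mathbb E_{t-1}\bar X_t)$ are orthogonal at lags of at least $l$, so their sum has second moment at most $Cl\sum_t\|g_{n,t}\|_4^2=o(1)$. The remaining sum has $L^1$ norm at most $Cl^{-1/2}+o(1)$. Let $l\to\infty$. ■

### C.2. The Gaussian regime

**Lemma C.2** *Let $\rho<1$ and $\tau=\tau(n)\le n$, and put $\mathbf N_n=\sum_{t>n}\mathbf u_{t-1}\boldsymbol\zeta_t^T$ for the stacked vectors. The conditional law of $\mathbf N_n/a_n$ given $\mathcal F_n$ converges weakly, in probability, to the law of $\mathbf N$.*

**Proof** Multiply the stacked form of (B.4) by the decreasing weights $s_t^2=w_t^2/\gamma_t$ and sum over $t>n$. By Abel summation, all terms on the right other than $\boldsymbol\Sigma_t$ contribute $O_*(s_n^2a_n)=o_*(a_n^2)$. Since $a_n^2=\sum_{t>n}s_t^2w_t^2$,

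$$a_n^{-2}\sum_{t>n}w_t^2\,\mathbf u_{t-1}\mathbf u_{t-1}^T\to\mathbf S\quad\text{in }L^1.$$

The entries of $a_n^{-2}w_t^2\mathbf u_{t-1}\mathbf u_{t-1}^T\mathbf 1_{t>n}$ satisfy the hypotheses of Lemma C.1, since their increments have total $L^4$ norm $O(\sqrt{\gamma_n}+1/n)$. Hence the quadratic covariation of the entries $(i,j)$ and $(i',j')$ of $\mathbf N_n/a_n$ tends to $\mathbf S_{ii'}\boldsymbol\Sigma_{jj'}$. The sum of fourth moments is $O(1/n)$, so (M2) applies.

These hypotheses persist after conditioning on any events $F_n\in\mathcal F_n$ with $\inf_n\mathbb P(F_n)>0$. For bounded continuous $h$, apply this to the events on which $\mathbb E_nh(\mathbf N_n/a_n)-\mathbb Eh(\mathbf N)$ is above $\varepsilon$ or below $-\varepsilon$. Their probabilities must tend to zero, which is the conditional statement. ■

**Proof of Theorem 3(b)** We have $u_nu_n^T=o_*(a_n)$. Also $\pi_n$ is $\mathcal F_n$-measurable and tends to $\theta_\infty$. Combine (B.5) with Lemma C.2. ■

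### C.3. The Lévy area regime

**Proof of Theorem 3(a)** Fix $\varepsilon\in(0,1)$. By Lemma C.1 and (M2), as processes on $[\varepsilon,1/\varepsilon]$,

$$\sqrt{TB_T}\sum_{\varepsilon T<t\le sT}\zeta_t\ \Rightarrow\ c\int_\varepsilon^sr^{-1-\alpha/2}\,dW_r.$$

Let $u_t^\varepsilon=(I-\gamma_tG)u_{t-1}^\varepsilon-\zeta_t$, started from zero at time $\lfloor\varepsilon T\rfloor$. The products of the matrices $I-\gamma_tG$ over $rT<t\le sT$ converge uniformly to $(r/s)^{cG}$. By summation by parts, $\sqrt{TB_T}\,u^\varepsilon_{\lfloor sT\rfloor}$ converges jointly with the martingale above. Its limit is given by the formula for $U_s$ with lower limit $\varepsilon$. By (M3), the corresponding stochastic integrals over $[1,1/\varepsilon]$ converge as well.

By (B.1), uniformly over $T\le t\le T/\varepsilon$,

$$\|u_t-u_t^\varepsilon\|_2\le s_t\big(C\varepsilon^{c\mu-(1+\alpha)/2}+o(1)\big).$$

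The part of $TB_TN_T$ coming from $t>T/\varepsilon$ has $L^2$ norm $O(\varepsilon^{1+\alpha})$. Letting $\varepsilon\to0$ gives

$$\big(\sqrt{TB_T}\,u_T,\ TB_TN_T\big)\xrightarrow{d}(U_1,N),\qquad N=c\int_1^\infty s^{-1-\alpha/2}U_s\,dW_s^T.$$

The argument is unchanged after conditioning on an event of positive probability in any fixed $\mathcal F_t$. The convergence is therefore joint with the limit points, and $(U_1,N)$ is independent of them.

Put $c_\alpha=c^2/(1+\alpha)$, so that $TB_T\delta_T\to c_\alpha$. The process $U$ solves $dU_s=-cs^{-1}GU_s\,ds-cs^{-1-\alpha/2}dW_s$. Itô's formula for $UU^T$ gives

$$\mathcal L\Big(\int_1^\infty\frac cs\,U_sU_s^T\,ds\Big)=U_1U_1^T-N-N^T+c_\alpha\Sigma.$$

Consequently,

$$\mathsf{Area}=\mathcal T(N)-\mathcal G(U_1U_1^T)-c_\alpha\mathcal G(\Sigma).\tag{C.1}$$

By (B.5) and (C.1),

$$TB_T(\theta_\infty-\pi_T)\xrightarrow{d}\mathcal H_{\theta_\infty}\big[\mathsf{Area}+c_\alpha(\operatorname{Skew}\Gamma-\tfrac12\Lambda)\big].$$

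Expanding $\theta_T=E(\pi_T,u_T)$ and using $QA=0$ gives

$$Q(\theta_\infty)(\theta_T-\pi_T)=\tfrac12\mathcal H_{\theta_\infty}[u_Tu_T^T]+o_P(s_T^2).$$

The last two displays prove the stated limit.

Finally, suppose $\Sigma\succ0$ and $\mathcal H_{\theta_\infty}\ne0$. Given $\theta_\infty$, some coordinate of the limit equals $\langle M,\frac12U_1U_1^T-\mathsf{Area}\rangle$ plus a constant, with $M\ne0$. We check that its variance is positive.

- If $M$ is symmetric, the variable is a nonzero quadratic form in the nondegenerate Gaussian vector $U_1$.
- Otherwise $\langle M,\mathcal T(\cdot)\rangle$ is a nonzero linear form, because $\mathcal T$ acts as $-I$ on skew matrices. Then $\langle M,\mathcal T(N)\rangle$ has positive variance by Itô's isometry. It is orthogonal to every square-integrable function of $U_1$, so (C.1) gives the claim.

Up to a constant, this coordinate is therefore a nonzero element of the second Wiener chaos. Such a variable has positive fourth cumulant and is not Gaussian. ■

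## Appendix D. Proofs for SHADE

If $\boldsymbol\Sigma\succ0$, then $\mathbf S\succ0$. Since $\mathcal T$ maps onto the skew matrices, $(\mathsf A^a,\mathsf A^b)$ is then a nondegenerate Gaussian pair of skew matrices. We use this in both proofs below.

### D.1. The zero–one law

Write $\boldsymbol\theta_\infty=(\theta_\infty^a,\theta_\infty^b)$. Let $\mathcal R$ be the finite family of vector fields on $\mathbb R^q\times\mathbb R^q$ obtained by letting some $R_{ij}$ act on one factor.

**Lemma D.1** *Under the hypotheses of Theorem 4, for every $C^1$ function $h$ and every $X\in\mathcal R$,*

$$\mathbb P\big(h(\boldsymbol\theta_\infty)=0,\ Xh(\boldsymbol\theta_\infty)\ne0\big)=0.$$

**Proof** On pairs of skew matrices define the $\mathcal F_n$-measurable linear form

$$\lambda_n(M^a,M^b)=Dh(\pi_n^a,\pi_n^b)\big[\mathcal H_{\pi_n^a}[M^a],\ \mathcal H_{\pi_n^b}[M^b]\big].$$

It converges almost surely to a form $\lambda_\infty$, which is nonzero whenever $Xh(\boldsymbol\theta_\infty)\ne0$. Put $\mathsf A_n=(\mathcal T(N_n^a),\mathcal T(N_n^b))/a_n$. By (B.5),

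$$h(\boldsymbol\theta_\infty)/a_n=c_n+\lambda_n(\mathsf A_n)+o_P(1),$$

where $c_n=h(\Phi_n(\pi_n^a),\Phi_n(\pi_n^b))/a_n$ is $\mathcal F_n$-measurable. Hence, for $\varepsilon,\varepsilon'>0$,

$$\mathbb P\big(h(\boldsymbol\theta_\infty)=0,\ |\lambda_\infty|>\varepsilon\big)\le\mathbb P\big(|\lambda_n|>\varepsilon/2,\ |c_n+\lambda_n(\mathsf A_n)|\le\varepsilon'\big)+o(1).$$

Given $\mathcal F_n$, the event on the right confines $\mathsf A_n$ to a slab of width at most $4\varepsilon'/\varepsilon$. Weak convergence to a law with a density is uniform over convex sets [17]. Lemma C.2 therefore bounds the right side by $C\varepsilon'/\varepsilon+o(1)$. Let $n\to\infty$, then $\varepsilon'\to0$, then $\varepsilon\to0$. ■

**Proof of Theorem 4** For (a), apply Lemma D.1 to each coordinate of $\theta^a-\theta^b$.

The affine case of (b) is immediate. For the other case, put

$$H(\theta^a,\theta^b)=\chi\big((\theta^a+\theta^b)/2\big)-x^*.$$

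Apply Lemma D.1 successively to the coordinates of $X_1\cdots X_mH$, for all $m\ge0$ and $X_i\in\mathcal R$. There are countably many such functions. Almost surely on $\{H(\boldsymbol\theta_\infty)=0\}$, all of them vanish at $\boldsymbol\theta_\infty$.

Suppose that with positive probability $H(\boldsymbol\theta_\infty)=0$ and both limits are Hörmander points. At such a pair, the Lie algebra generated by $\mathcal R$ contains a local frame of $\mathcal M\times\mathcal M$. Derivatives along this frame are linear combinations of the operators $X_1\cdots X_m$. Thus the restriction of $H$ to $\mathcal M\times\mathcal M$ vanishes to infinite order at some point.

The manifold $\mathcal M$ is analytic, and it is connected because it is a retract of $\mathbb R^q$. So $H$ vanishes on all of $\mathcal M\times\mathcal M$. The closed set $\mathcal M$ then contains the midpoint of any two of its points, and is therefore convex. A convex submanifold without boundary is open in its affine hull. Being also closed, $\mathcal M$ equals that hull, which is a contradiction. ■

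### D.2. The delayed split

**Proof of Theorem 5** Let $\langle\cdot\rangle$ denote the average over $\tau<t\le T$ and $k\in\{a,b\}$, and put $Z_T=\langle u_t^k\rangle/\epsilon_T$. Recall that $T\epsilon_T\asymp T^{(1-\alpha)/2}$.

*Step 1: the joint limit.* Divide (B.1) by $\gamma_t$ and sum. Summation by parts gives

$$\Big\|\sum_{\tau<t\le T}\frac{\tilde u_t-\tilde u_{t-1}}{\gamma_t}\Big\|_2\le C\max_{t\le T}t^{(\rho-\alpha)/2}+C\sum_{t\le T}t^{(\rho-\alpha)/2-1}=o(T\epsilon_T).$$

The other errors, including the replacement of $\tilde u_{t-1}$ by $u_t$, have $L^2$ norm at most

$$C+C\sum_{t\le T}w_t+C\Big(\sum_{t\le T}s_t^2/B_t\Big)^{1/2}=o(T\epsilon_T).$$

Therefore

$$Z_T=-\frac{G^{-1}}{2(T-\tau)\epsilon_T}\sum_{\tau<t\le T}B_t^{-1/2}(\hat\zeta_t^a+\hat\zeta_t^b)+o_P(1).$$

The four blocks of $\boldsymbol\Sigma$ sum to $2V$, since the two streams together read every observation after the split. By Lemma C.1, the quadratic variation of this martingale tends to $\frac12G^{-1}VG^{-1}$. The sum of its fourth moments tends to zero.

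Because $\pi_\tau^a=\pi_\tau^b$, the terms $\Phi_\tau$ in (B.5) cancel, and

$$Y_T=a_\tau^{-1}\mathcal H_{\pi_\tau}\big[\mathcal T(N_\tau^a)-\mathcal T(N_\tau^b)\big]+o_P(1).$$

Rounds after $\sqrt{\tau T}$ contribute $o(1)$ in $L^2$ to $\mathbf N_\tau/a_\tau$. Rounds before it contribute $o(1)$ to the martingale in $Z_T$. By Cauchy–Schwarz, their cross variation tends to zero. Applying (M2) conditionally on $\mathcal F_\tau$, as in Lemma C.2, gives the joint limit and the stated independence.

*Step 2: the spread of the iterates.* By (B.5) at time $t$,

$$\theta_t^k=\theta_\infty^k-\delta_tb+e_t^k,\qquad \|e_t^k\|_2\le Cs_t+o(\delta_t),$$

uniformly in $t>\tau$ as $\tau\to\infty$. Since $s_t^2\le w_t$, we have $\langle s_t^2\rangle=o(\epsilon_T)$.

Let $\lambda=2\rho+\alpha-1$, so that $\delta_t$ is asymptotic to a positive multiple of $t^{-\lambda}$. Condition (ii) says $4\lambda>1+\alpha$. If it holds, then $\varsigma_T^2\le\langle\delta_t^2\rangle=o(\epsilon_T)$. If it fails, then $\lambda<1/2$, and Riemann sums give

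$$\langle\delta_t^2\rangle\sim\frac{\delta_T^2}{1-2\lambda},\qquad \varsigma_T^2\sim\frac{\lambda^2\,\delta_T^2}{(1-2\lambda)(1-\lambda)^2}\gtrsim\epsilon_T.$$

In either case $\langle|e_t^k|^2\rangle=o_P(\epsilon_T+\varsigma_T^2)$.

The points $\theta_\infty^k-\delta_tb$ have empirical covariance exactly $\frac14a_\tau^2Y_TY_T^T+\varsigma_T^2bb^T$. By Cauchy–Schwarz, the empirical covariance of the iterates differs from it by $o_P(\epsilon_T+a_\tau^2+\varsigma_T^2)$.

*Step 3: the expansion.* Taylor's formula at $\hat\theta_T=\langle\theta_t^k\rangle$ gives

$$\chi(\hat\theta_T)-x^*=\langle u_t^k\rangle-\tfrac12\big\langle\nabla^2\chi(\hat\theta_T)[\theta_t^k-\hat\theta_T,\theta_t^k-\hat\theta_T]\big\rangle+O\big(\langle|\theta_t^k-\hat\theta_T|^3\rangle\big).$$

We have $\theta_t^k-\theta_\infty^k=O_*(s_t+\delta_t)$ and $\theta_\infty^a-\theta_\infty^b=O_*(a_\tau)$. A union bound with a large moment shows that $\sup_{t>\tau,k}|\theta_t^k-\theta_\infty^a|\to0$ in probability. The cubic term is therefore of smaller order than the empirical variance, and the Hessian may be evaluated at $\theta_\infty^a$. Step 2 now gives (1).

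*Step 4: the thresholds.* Condition (i) is equivalent to $a_\tau^2=o(\epsilon_T)$, and (ii) is equivalent to $\varsigma_T^2=o(\epsilon_T)$. Together they give (2).

Suppose exactly one of them fails. Along a subsequence, the corresponding ratio $a_\tau^2/\epsilon_T$ or $\varsigma_T^2/\epsilon_T$ tends to a limit in $(0,\infty]$. The limit of its coefficient in (1) is independent of $Z$ and is nonzero with positive probability. For (ii), this is assumed. For (i), it holds because $\mathcal H[\mathsf A^a-\mathsf A^b]$ is conditionally a nondegenerate Gaussian vector in $\mathcal V_{\theta_\infty^a}$, and a nonzero quadratic map vanishes only on a null set.

If the ratio tends to infinity, the normalized error is not tight. Otherwise it converges to $Z+Z'$, where $Z'$ is independent of $Z$ and is not almost surely zero. The characteristic function of $Z$ has no zeros, so $Z+Z'$ cannot have the law of $Z$. In both cases (2) fails. ■
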